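# Two Channels Suffice: Approximation and Non-parametric Estimation by Minimal ResNet-type Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Oono and Suzuki (2019) showed that ResNet-type convolutional neural networks (CNNs) can emulate block-sparse fully-connected networks (FNNs), and hence estimate Hölder functions at the minimax rate up to logarithmic factors. Their number of channels grows with the width of the emulated blocks. Their residual blocks must either deepen with the sample size or be combined with masks on the identity connections. We prove an emulation theorem for CNNs with two channels, filters of size two, one layer per residual block, no masks, and arbitrarily small convolution weights. For every smoothness $\beta>0$ and dimension $D\ge2$, such CNNs with $M$ blocks approximate Hölder functions within $O((M\log M)^{-\beta/D})$. Empirical risk minimization over them attains the minimax rate $N^{-2\beta/(2\beta+D)}$ with no logarithmic factor. They are also minimax optimal, up to logarithms, on Barron classes of every order. In this small-weight regime, neither the number of channels nor the filter size can be reduced, and the number of blocks for the Hölder class has optimal order.

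## 1. Introduction

Residual convolutional networks (He et al., 2016) are built by stacking many small blocks, each of which adds a correction to its input. A statistical theory of these networks should determine how small the blocks can be while learning remains optimal.

For FNNs, near-optimal regression rates are known for many function classes (Schmidt-Hieber, 2020). Oono and Suzuki (2019) transferred such rates to ResNet-type CNNs without sparsity constraints. They proved that a sum of $M$ FNNs of width $C$ and depth $L$ is realized by $M$ residual blocks with $4C$ channels and depth $L+O(D)$. Their estimation bound is effective when each residual branch has Lipschitz constant $\tilde O(1/M)$, which we call the *near-identity* regime.

Their result for the $\beta$-Hölder class has three limitations. First, the number of channels is of order $D\binom{D+\lfloor\beta\rfloor}{D}$. Second, each block has depth of order $\log N$ for sample size $N$. They obtain constant depth only by allowing identity connections to erase channels, and suggest that the obstacle is the mismatch in scale between the identity and the residual branch. Third, the rate contains logarithmic factors.

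In this paper we remove all three limitations at once. Every residual block we use is a single convolutional layer with ten parameters, whatever the smoothness and the dimension.

Our strategy exploits the mismatch in scale. We keep the values of all layers of an FNN in one real number, with layer $l$ stored at scale $\eta^l$. A small ReLU update reads the dominant scale and writes to the next one. We then run the earlier updates backwards. This cancels the dominant scale, together with its errors, and exposes the new value. Nothing has to be erased, so masks are unnecessary.

Our contributions are the following.

- Two channels emulate a block-sparse FNN of any width. For $M$ blocks of bounded size, $O(M)$ one-layer residual blocks give arbitrary accuracy. For blocks of bounded width and logarithmic depth, $O(M^{1+\delta})$ residual blocks give polynomial accuracy (Theorem 1). Estimation exponents transfer accordingly (Corollary 1).
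- On the Barron class of any order $s>0$, we obtain the rate $\tilde O(N^{-(D+2s)/(2D+2s)})$ (Theorem 3). At $s=2$, this raises the exponent of Oono and Suzuki from $\frac{D+2}{2D+2}$ to the optimal $\frac{D+4}{2D+4}$.
- On every Hölder class, we obtain the exact minimax rate (Theorem 4).
- We prove matching lower bounds on the channels, the filter size, and the number of blocks (Theorem 5).

## 2. Related Work

Table 1 compares the closest results on Hölder regression with CNNs.

| | Oono & Suzuki, Cor. 5 | Oono & Suzuki, Thm. 4 | Yang et al. (2024) | This paper |
|---|---|---|---|---|
| CNN type | ResNet | masked ResNet | non-residual | ResNet |
| Channels | depend on $\beta,D$ | depend on $\beta,D$ | 6 | 2 |
| Block depth | $O(\log N)$ | constant | – | 1 |
| Smoothness | all $\beta$ | all $\beta$ | $\beta<(D+3)/2$ | all $\beta$ |
| Loss against minimax rate | logarithmic | logarithmic | logarithmic | none |

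*Table 1. CNN architectures for $\beta$-Hölder regression.*

Emulation of FNNs by CNNs also underlies Zhou (2020) and Petersen and Voigtlaender (2020). Liu et al. (2021) extended the approach of Oono and Suzuki to Besov functions on manifolds, again with blocks of growing depth. Yang et al. (2024) reach six channels by emulating networks with one hidden layer, which causes their restriction on $\beta$. Stier (2026) also serializes shallow networks.

Very narrow architectures are known to be universal (Hanin and Sellke, 2017; Lin et al., 2022), and Vardi et al. (2022) simulate wide FNNs by narrow ones through bit extraction. Bit extraction also gives approximation rates faster than ours as a function of depth (Yarotsky, 2018). These constructions amplify signals exponentially and lie outside the near-identity regime.

For FNNs, Ou and Bölcskei (2024) removed the logarithmic factors for univariate Lipschitz functions, and Nagler (2026) removed them for all Hölder classes. Ma and Yang (2026) found the minimax exponent for Barron classes. Converting these FNNs by the theorem of Oono and Suzuki does not give an absolute number of channels together with blocks of bounded depth.

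Several of our tools have earlier sources. Running a computation backwards is due to Bennett (1973). Evaluating formulas with few registers goes back to Ben-Or and Cleve (1992), and Bringmann et al. (2018) save a further register by allowing a small parameter. Related commutator arguments appear in the control theory of ResNets (Tabuada and Gharesifard, 2020). The new ingredients here are a quantitative one-register simulation of ReLU formulas and its realization by two convolutional channels. Other borrowed techniques are credited where they are used.

## 3. Problem Setting

Let $D\ge2$, $\Omega=[-1,1]^D$, and $t_+=\max(t,0)$. The notation $\tilde O$ hides powers of logarithms.

### 3.1 Empirical Risk Minimization

We observe $N\ge2$ independent copies of $(X,Y)$, where $Y=f^\circ(X)+\xi$. The law $\mathcal P_X$ of $X$ on $\Omega$ is arbitrary, $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$, and $\|f^\circ\|_\infty\le F$.

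Let $\mathrm{clip}[f]$ be the truncation of $f$ to $[-F,F]$. The *clipped ERM estimator* $\hat f$ of a class $\mathcal F$ minimizes the empirical squared error over $\{\mathrm{clip}[f]:f\in\mathcal F\}$. Its risk is
$$\mathcal E(\hat f)=\mathbb E\|\hat f-f^\circ\|^2_{L^2(\mathcal P_X)}.$$

### 3.2 Convolutional Neural Networks

We use the architecture of Oono and Suzuki (2019, Definition 1). Let $T$ be the shift on $\mathbb R^D$ with one-sided zero padding: $(Tz)_i=z_{i+1}$, where $z_{D+1}=0$. A layer with $C'$ channels and filter size $K'$ maps $(z^1,\dots,z^{C'})\in(\mathbb R^D)^{C'}$ to the channels
$$\Big(\sum_{i\le C'}\sum_{k\le K'}w_{k,j,i}T^{k-1}z^i-b_j\mathbf 1\Big)_+,\qquad j=1,\dots,C'.$$

**Definition 1 (CNNs).** A residual block of depth $L'$ is the identity plus a composition of $L'$ layers. A CNN applies $M$ residual blocks to $(x,0,\dots,0)$, followed by a real-valued affine map. The class $\mathcal F^{\rm CNN}_{M,L',C',K',b,B}$ consists of the CNNs whose convolution weights and biases are at most $b$ in absolute value, and whose final weights and bias are at most $B$.

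The minimal architecture is
$$\mathcal H(M,b,B)=\mathcal F^{\rm CNN}_{M,1,2,2,b,B}.$$
This class increases with $M$, since a block with zero parameters is the identity. For $L'\ge1$ and $C',K'\ge2$,
$$\mathcal H(M,b^{L'},B)\subset\mathcal F^{\rm CNN}_{M,L',C',K',b,B}.\tag{1}$$
Indeed, divide the parameters of each block by $b^{L'-1}$, append $L'-1$ layers that multiply by $b$, and pad with zeros.

For the statistical results, fix any $L'\ge1$, $C'\ge2$, and $2\le K'\le D$. For $M\ge2$ and $A>0$, put
$$\mathcal G_{M,A}=\mathcal F^{\rm CNN}_{M,L',C',K',b_M,M^A},\qquad b_M=(C'K')^{-1}M^{-1/L'}.$$
Every residual branch in this class is $1/M$-Lipschitz in the sup norm. The main case is $(L',C',K')=(1,2,2)$.

### 3.3 Block-sparse Fully-connected Neural Networks

**Definition 2 (FNNs).** The class $\mathcal F^{\rm FNN}_{M,L,C,B^{\rm bs},B^{\rm fin}}$ consists of the functions $\sum_{m=1}^Mw_m^\top\phi_m(x)-b_0$. Each block $\phi_m$ is a composition of $L$ maps $z\mapsto(Wz-t)_+$ with $C$ outputs and parameters bounded by $B^{\rm bs}$. The entries of $w_m$ and the bias $b_0$ are bounded by $B^{\rm fin}$.

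## 4. Main Theorems

All proofs are in the appendix. Constants may depend on $D,L',C',K',F,\sigma$ and on quantities declared fixed. They do not depend on $M$, $N$, $\mathcal P_X$, or the particular member of a function class.

### 4.1 Approximation

**Theorem 1.** *Let $f\in\mathcal F^{\rm FNN}_{M,L,C,B^{\rm bs},B^{\rm fin}}$ and $\varepsilon,b\in(0,1]$.*

*(a) There is $g\in\mathcal H(M',b,B)$ with $\|f-g\|_\infty\le\varepsilon$, where*
$$M'=3DM(2C)^L,\qquad \log B\le cDL^2\log\frac{M'\max(1,B^{\rm bs},B^{\rm fin})}{b\varepsilon},$$
*and $c$ is an absolute constant.*

*(b) Fix $C$, $A\ge1$, and $\delta>0$. Suppose that $M\ge2$, $L\le A\log M$, $B^{\rm bs}\le A$, $B^{\rm fin}\le M^A$, and $\varepsilon,b\ge M^{-A}$. Then one can instead take $M'=O(M^{1+\delta})$ and $B=M^{O(1)}$.*

In (a), the number of blocks depends on neither $\varepsilon$ nor $b$, and the case $M=1$ covers every ReLU FNN. Part (b) avoids the factor $(2C)^L$ for blocks of logarithmic depth, which are the blocks usually used to approximate smooth functions.

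Unlike the theorem of Oono and Suzuki, Theorem 1 gives approximation rather than equality. The accuracy affects only $B$, which enters the estimation error through its logarithm.

### 4.2 Estimation

The next statement is the near-identity case of the estimation bound of Oono and Suzuki. We include a short proof for completeness.

**Theorem 2.** *Fix $A>0$. The clipped ERM estimator of $\mathcal G_{M,A}$ satisfies*
$$\mathcal E(\hat f)\le4\inf_{f\in\mathcal G_{M,A}}\|f-f^\circ\|_\infty^2+O\Big(\frac{M\log(MN)}N\Big).$$

**Corollary 1.** *Fix $\gamma,\delta>0$. Suppose that, for all large $M$, the function $f^\circ$ is within $O(M^{-\gamma})$ in sup norm of an FNN satisfying the bounds in Theorem 1(b). For suitable $M'$ and a constant $A'$, the clipped ERM estimator of $\mathcal G_{M',A'}$ has risk $O(N^{-2\gamma/(2\gamma+1)+\delta})$. If $L$ is bounded, the risk is $O((\log N/N)^{2\gamma/(2\gamma+1)})$.*

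## 5. Application

Theorem 1 follows from an emulation result for more general formulas (Proposition 1). Applying that result directly avoids the loss $N^\delta$ for the two classes below.

### 5.1 Barron Class

**Definition 3.** For $s>0$, the ball $\mathcal B^s(F)$ consists of the real functions on $\Omega$ of the form $\int e^{i\omega\cdot x}d\mu(\omega)$, where $\mu$ is a complex measure with $\int(1+\|\omega\|_2)^s\,d|\mu|\le F$.

**Theorem 3.** *Fix $s>0$. There is $A$ such that every $f^\circ\in\mathcal B^s(F)$ satisfies*
$$\inf_{f\in\mathcal G_{M,A}}\|f-f^\circ\|_\infty=\tilde O(M^{-1/2-s/D}).$$
*With $M\asymp N^{D/(2D+2s)}$, the clipped ERM estimator has risk $\tilde O(N^{-(D+2s)/(2D+2s)})$.*

This matches the minimax lower bound of Ma and Yang (2026) up to logarithms.

### 5.2 Hölder Class

**Definition 4.** Let $\beta>0$ and $r=\lceil\beta\rceil$. The ball $\mathcal C^\beta(F)$ consists of the functions on $\Omega$ whose derivatives of order at most $r-1$ are bounded by $F$, and whose derivatives of order $r-1$ are $(\beta-r+1)$-Hölder with constant $F$.

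**Theorem 4.** *Fix $\beta>0$. There is $A$ such that every $f^\circ\in\mathcal C^\beta(F)$ satisfies*
$$\inf_{f\in\mathcal G_{M,A}}\|f-f^\circ\|_\infty=O\big((M\log M)^{-\beta/D}\big).$$
*With $M\asymp N^{D/(2\beta+D)}/\log N$, the clipped ERM estimator satisfies*
$$\sup_{f^\circ\in\mathcal C^\beta(F)}\mathcal E(\hat f)=O\big(N^{-2\beta/(2\beta+D)}\big).$$

This is the minimax rate (Stone, 1982). The number of parameters is smaller by a factor of order $\log^2N$ than in Corollary 5 and Theorem 4 of Oono and Suzuki.

## 6. Minimality of the Architecture

**Theorem 5.** *Let $\mathcal P_X$ be uniform.*

*(a) Suppose that $K'=1$, or that $C'=1$ and $b\le1$. For all values of the other parameters, every $f\in\mathcal F^{\rm CNN}_{M,L',C',K',b,B}$ and every $a>0$ satisfy*
$$\|\mathrm{clip}[f]-ax_1x_2\|_{L^2(\mathcal P_X)}\ge a/16.$$

*(b) For fixed $\beta$ and $A$, there is $c>0$ such that*
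$$\sup_{f^\circ\in\mathcal C^\beta(F)}\ \inf_{f\in\mathcal G_{M,A}}\|\mathrm{clip}[f]-f^\circ\|_{L^2(\mathcal P_X)}\ge c(M\log M)^{-\beta/D}.$$

By (a), the smaller architectures cannot even learn a quadratic polynomial consistently. By (b), the approximation rate in Theorem 4 is sharp. Moreover, any estimator with values in the clipped class needs $M\gtrsim N^{D/(2\beta+D)}/\log N$ blocks to attain the minimax rate.

## 7. Conclusion

Two channels and one-layer residual blocks suffice to emulate block-sparse FNNs and to attain the exact minimax rate on every Hölder class. The main technique is to separate the layers of a computation by scale and to undo intermediate steps.

We do not know whether the factor $M^\delta$ in Theorem 1(b) can be replaced by a power of $\log M$. As in Oono and Suzuki (2019), the final layer has polynomially large weights, and we have not optimized the exponent. Our results concern empirical risk minimizers and do not show that gradient methods find them.

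# Appendix

## A. Notation

An unmarked norm is the sup norm or its induced operator norm. We write $\{t\}=t-\lfloor t\rfloor$. A *unit* is a function $y\mapsto c(ey-t)_+$ with $e\in\{-1,1\}$. The *size* of an affine function $a\cdot x+a_0$ is $\|a\|_1+|a_0|$.

## B. Definitions

**Definition 5 (Formulas).** A formula of depth $0$ is a formal sum of affine functions of $x$. Its cost is the number of summands. A formula of depth $l+1$ is a formal sum of *chains*
$$\sum_{i=1}^kc_i\big(e_i(h_1+\dots+h_i)-t_i\big)_+,\tag{2}$$
where $e_i=\pm1$ and the $h_i$ are formulas of depth $l$. The chain costs $k+2\sum_i\mathrm{cost}(h_i)$, and the costs of chains add. The empty formula, with value and cost $0$, is allowed at every depth.

For $B\ge1$, a formula is *$B$-bounded* if its affine functions have size at most $B$ and $|c_i|,|t_i|\le B$ at every level.

**Definition 6 (Words).** A *letter* is a map of one real variable $y$, of either of the forms
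$$y\mapsto y+a\cdot x+a_0\quad\text{(a translation)},\qquad y\mapsto y+\alpha(ey-t)_+\quad\text{(a bend)},$$
with $e=\pm1$. A *word* is a sequence of letters, applied from left to right. We suppress its dependence on $x$.

## C. Proof of Theorem 1

### C.1 Proof Overview

We turn a formula into a word whose length is the cost of the formula, and then turn the word into a two-channel CNN. This proves (a). For (b), we show that a narrow block of logarithmic depth can be evaluated by boundedly many arithmetic operations and lookups in small tables. Such an evaluation is a formula of bounded depth and small cost.

### C.2 From Formulas to Words

**Lemma 1.** *Let $h$ be a $B$-bounded formula of depth $L$ and cost at most $S$, where $S\ge1$. Let $\eta>0$ satisfy $\theta:=84\eta S^2B\le1$. There is a word $w$ of length at most $S$ such that*
$$|\eta^{-L}w(0)-h(x)|\le\theta(2SB)^{L+1}\qquad(x\in\Omega).$$
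*Its translations have size at most $B$, and its bends satisfy $|\alpha|\le2\eta B$ and $|t|\le B$.*

*Proof.* If $|\alpha|<1$ and $y'=y+\alpha(ey-t)_+$, then $(ey'-t)_+=(1+e\alpha)(ey-t)_+$. The inverse of this bend is therefore the bend with coefficient $-\alpha/(1+e\alpha)$ and the same $e,t$. So a word made of translations and such bends has an exact inverse of the same length.

At depth $0$, use one translation per summand. For sums, concatenate words. For a chain (2) of depth $l+1$, let $w_i$ be the word of $h_i$, and put
$$W_i=w_1\cdots w_i,\qquad \nu_i(y)=y+\eta c_i(e_iy-\eta^lt_i)_+.$$
Assign to the chain the word
$$w_1\nu_1w_2\nu_2\cdots w_k\nu_kW_k^{-1}.\tag{3}$$
Its length is the cost of the chain. Every bend that occurs is some $\nu_i$, at some level, or its inverse. Hence the coefficient bounds hold.

For any word $V$ of at most $S$ of these letters, $V-\mathrm{id}$ has Lipschitz constant at most
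$$(1+2\eta B)^S-1\le\lambda:=4\eta BS.$$
Note that $\theta=21S\lambda$.

Put $H_l=(2SB)^{l+1}$. By induction, $B$-bounded formulas of depth $l$ and cost at most $S$ are bounded by $H_l$ on $\Omega$, since $SB(H_l+B)\le H_{l+1}$. We claim that every such formula $h$ and its word $w$ satisfy
$$|w(0)-\eta^lh(x)|\le\theta\eta^lH_l.\tag{4}$$
At depth $0$ the error vanishes.

Assume (4) at depth $l$. As a map, (3) equals the product of the words $W_i\nu_iW_i^{-1}$. Thus the word $w$ of a formula $h$ of depth $l+1$ acts as a product of at most $S$ words $V=W\nu W^{-1}$. Each has length at most $S$, and each $W$ is the word of a formula of depth $l$.

For each factor, let $\Delta=\nu(W(0))-W(0)$. The induction hypothesis gives
$$|\Delta|\le E:=3B\eta^{l+1}H_l,\qquad\Big|\sum\Delta-\eta^{l+1}h(x)\Big|\le\theta SB\eta^{l+1}H_l.\tag{5}$$
Since $V(0)=W^{-1}(W(0)+\Delta)-W^{-1}(W(0))$, we have $|V(0)-\Delta|\le\lambda E$. It follows that
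$$|V(y)-y-\Delta|\le\lambda(E+|y|).$$
In particular $|V(y)|\le(1+\lambda)|y|+2E$. As $S\lambda\le1$, applying the factors successively from $0$ keeps $|y|\le6SE$. Therefore
$$\Big|w(0)-\sum\Delta\Big|\le7S^2\lambda E=\theta SB\eta^{l+1}H_l.$$
Adding (5) proves (4) at depth $l+1$. ∎

### C.3 From Words to Two-channel CNNs

A residual block can only increase the channels, and it sees only neighbouring positions. We handle the first restriction by storing the register as a difference of the two channels, and the second by Horner's scheme.

**Lemma 2.** *Let $S\ge1$ be an integer, $M=1+DS$, $0<b\le1/(9M)$, $B\ge1$, and $\varepsilon\in(0,1]$. Let $w$ be a word of length at most $S$ whose translations have size at most $B$ and whose bends satisfy $|\alpha|\le b^2/40$ and $|t|\le B$. Then some $g\in\mathcal H(M,b,B')$ satisfies $|g(x)-w(0)|\le\varepsilon$ on $\Omega$, where $\log B'\le cD\log(B/(b\varepsilon))$ and $c$ is absolute.*

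*Proof.* Call the channels $u,v\in\mathbb R^D$, and set
$$\kappa=\frac b8,\qquad\zeta=\frac{\kappa\varepsilon}{48DS^2B},\qquad\tau=\frac{\kappa\varepsilon(\zeta/2)^D}{30S^3B^2}.$$
While $\|u\|,\|v\|\le2$, a block with parameters bounded by $b$ adds at most $9b$ to each entry. So these bounds persist through $M$ such blocks.

Consequently, if $\ell$ is a linear combination of $u,Tu,v,Tv$ with coefficients bounded by $\kappa$, then $\|\ell\|\le b$. One block can then add $(\ell+b\mathbf1)_+=\ell+b\mathbf1$ to $v$. We call this a *linear step* with increment $\ell$.

The first block is a linear step with increment $\kappa u$. After it, and after each simulated letter, we maintain
$$u=x+d'+\tau r(x),\qquad v-\kappa u=d+\tau z(x),\qquad\|z\|\le4SB,\quad\|r\|\le5S^2B,\tag{6}$$
where the vectors $d,d'$ do not depend on $x$. Initially $z=r=0$. The coordinate $z_1$ will track the register. Observe that (6) implies $\tau\|z\|\le1$, $\tau\|r\|\le1$, and $\|d\|\le4$.

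**Bends.** Put
$$\Delta=|\alpha|\big(e(v-\kappa u-d_1\mathbf1)-\tau t\mathbf1\big)_+.$$
If $\alpha\ge0$, add $\Delta$ to $v$. Otherwise add $\Delta/\kappa$ to $u$. Either operation is one block with parameters at most $5|\alpha|/\kappa\le b$, and changes $v-\kappa u$ by $\mathrm{sgn}(\alpha)\Delta$.

We have $\Delta_1=\tau|\alpha|(ez_1-t)_+$. For $i>1$, $\Delta_i$ is its value at $z_i=0$, which is independent of $x$, plus a term of absolute value at most $\tau|\alpha||z_i|$. Absorb these constants into $d,d'$, and everything else into $z,r$. Then $z_1$ undergoes exactly the required bend. The norm of $z$ grows by at most $|\alpha|(\|z\|+B)$, and that of $r$ by at most $(|\alpha|/\kappa)(\|z\|+B)\le5SB$.

**Translations.** Let $P=\sum_{i=1}^Da_iT^{i-1}$, so that $(Px)_1=a\cdot x$. Put $U=I+\zeta T$. Substituting $T=(U-I)/\zeta$ gives
$$P=\sum_{j=0}^{D-1}p_jU^j,\qquad|p_j|\le B(2/\zeta)^D.$$
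For $j=D-1,\dots,0$, make a linear step with increment $\zeta T(v-\kappa u)+\tau p_ju$. All its coefficients are at most $\kappa$.

Up to a constant vector, these $D$ steps replace $v-\kappa u$ by $U^D(v-\kappa u)+\tau Pu$. They leave $u$ unchanged. Adjusting $d$, we may take the new $z$ to be
$$U^Dz+Px+a_0\mathbf1+\tau Pr.$$
Since $\|U^D-I\|\le2D\zeta\le1/S$, the coordinate $z_1$ undergoes the required translation with error at most
$$8DSB\zeta+5S^2B^2\tau\le\varepsilon/(3S).$$

**Error bound.** Each letter raises $\|z\|$ to at most $(1+1/S)\|z\|+2B$, and raises $\|r\|$ by at most $5SB$. So (6) holds through $S$ letters. Every letter is $(1+1/S)$-Lipschitz, whence $|z_1-w(0)|\le\varepsilon$ at the end. The final layer outputs $z_1=(v_1-\kappa u_1-d_1)/\tau$, so $B'=4/\tau$ suffices. ∎

**Proposition 1.** *Let $h$ be a $B$-bounded formula of depth $L$ and cost at most $S$, where $S\ge1$ is an integer. For all $\varepsilon,b\in(0,1]$, some $g\in\mathcal H(1+DS,b,B')$ satisfies $\|g-h\|_\infty\le\varepsilon$, where*
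$$\log B'\le cD(L+1)^2\log\frac{2DSB}{b\varepsilon}$$
*and $c$ is absolute.*

*Proof.* Replace $b$ by $\min(b,1/(9+9DS))$. Apply Lemma 1 with
$$\eta=\frac{\varepsilon b^2}{168S^2B(2SB)^{L+1}}.$$
The error is at most $\varepsilon/2$, and $2\eta B\le b^2/40$. Apply Lemma 2 with accuracy $\varepsilon\eta^L/2$, and multiply the final layer by $\eta^{-L}$. ∎

### C.4 Proof of Theorem 1(a)

A linear combination of the outputs of layer $l$ of one FNN block is a formula of depth $l$ and cost $s_l$, where $s_0=1$ and $s_l=C(1+2s_{l-1})$. Hence $s_l+1\le2(2C)^l$. The output bias is one unit applied to the empty formula.

Thus $f$ is a formula of depth $L$ and cost at most $2M(2C)^L$, with bound $D\max(1,B^{\rm bs},B^{\rm fin})$. Proposition 1 applies. ∎

### C.5 Integer Programs

From now on, $n\ge2$ is a size parameter. A formula is *tame* if it has depth $O(1)$, and its cost and bound are $n^{O(1)}$. For tame formulas and $\varepsilon,b\ge n^{-O(1)}$, Proposition 1 gives $B'=n^{O(1)}$.

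We use the following closure properties, always with coefficients of size $n^{O(1)}$.

- A sum of $k$ units applied to $h$ costs $k+2\,\mathrm{cost}(h)$: take $h_2,\dots,h_k$ empty in (2). Every continuous piecewise linear function with $k$ breakpoints is a sum of at most $k+3$ units.
- The identity $h=h_+-(-h)_+$ equalizes depths. So a linear combination of polynomially many tame formulas $h_i$ is tame, with cost $O(\sum_i(1+\mathrm{cost}(h_i)))$.
- The same bound holds for the median of $2D+1$ tame formulas, since the median is a fixed expression in maxima and minima.

**Lemma 3.** *Fix an integer $r\ge1$. For $Q\ge1$ and $0<\gamma\le1/2$, there is a composition $\Phi$ of $r$ functions such that $\Phi(t)=\{t\}$ whenever $0\le t\le Q$ and $\{t\}\le1-\gamma$. Each function is a sum of $O(Q^{1/r})$ units with coefficients $O(Q/\gamma)$.*

*Proof.* Let $q=\lfloor Q^{1/r}\rfloor+1$ and
$$\psi_j(t)=t_+-\frac{q^j}\gamma\sum_{m=1}^{q-1}\big[(t-mq^j+\gamma)_+-(t-mq^j)_+\big].$$
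If $0\le t<q^{j+1}$ and $\{t\}\le1-\gamma$, then $\psi_j(t)=t\bmod q^j$, which has the same fractional part as $t$. Take $\Phi=\psi_0\circ\dots\circ\psi_{r-1}$. ∎

A *program* is a sequence of $O(1)$ instructions on integers. The instructions are constants, addition, subtraction, multiplication, floor division by a positive constant, and lookup in a table indexed by an interval of integers. All constants, table entries, and values arising from admissible inputs must have size $n^{O(1)}$. The *memory* of a program is its total number of table entries. Tables with several indices are flattened in the usual way.

The median step in the next lemma follows Lu et al. (2021). A version with $O(D)$ copies also appears in Nagler (2026).

**Lemma 4.** *Fix $\delta>0$. Let $\Pi_1,\dots,\Pi_J$ be programs on $\{0,\dots,G\}^D$, each of memory at most $R$, and let $\theta_j\in\mathbb R$. Assume $J,G,R,|\theta_j|\le n^{O(1)}$. Suppose that, for $x\in\Omega$ and $X\in\{0,\dots,G\}^D$,*
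$$\Big|\sum_j\theta_j\Pi_j(X)-f(x)\Big|\le\varepsilon\quad\text{whenever}\quad\|X-G(x+\mathbf1)/2\|\le1.$$
*Then a tame formula of cost $O(J(R+n^\delta))$ is within $\varepsilon$ of $f$ on $\Omega$.*

*Proof.* Each instruction can be carried out exactly, on admissible integers, by boundedly many of the operations above.

A lookup is piecewise linear interpolation with $O(R)$ units. For $\lfloor z/q\rfloor=z/q-\{z/q\}$, add an integer to make the argument nonnegative and use Lemma 3 with $\gamma=1/(2q)$. For a large constant $r$, this takes $O(n^\delta)$ units. For a product, shift both factors to be nonnegative, split them into $O(1)$ digits in base $\lceil n^{\delta/2}\rceil$, and look up the products of digits. What remains is a linear combination with constant coefficients. As there are $O(1)$ instructions, recomputing each operand at every use increases the cost by a constant factor.

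To produce the inputs, let $\gamma=1/(2D+1)$. For $k=0,\dots,2D$, put
$$t_i^k=G(x_i+1)/2+k\gamma,\qquad X_i^k=t_i^k-\Phi(t_i^k),$$
where $\Phi$ comes from Lemma 3 with $Q=G+1$ and $O(n^\delta)$ units.

For each $i$, at most one $k$ has $\{t_i^k\}>1-\gamma$. So for at least $D+1$ values of $k$, the vector $X^k$ equals $\lfloor t^k\rfloor$ and satisfies the hypothesis. The median of the $2D+1$ formulas for $\sum_j\theta_j\Pi_j(X^k)$ is therefore within $\varepsilon$ of $f(x)$. ∎

### C.6 Point Location

The next lemma determines many signs with boundedly many instructions. It uses successive refinement, in the spirit of Meyer auf der Heide (1984).

**Lemma 5.** *Fix $d$, $a$, and $\delta>0$. There is an integer $R=R(d,a,\delta)$ with the following property. Given $H\le n^a$ integer linear forms on $\mathbb Z^d$ with coefficients bounded by $n^a$, some program maps each $Z\in\mathbb Z^d$ with $\|Z\|\le n^a$ to a label that determines the signs of all the forms at $Z$. There are at most $(4H+1)^{dR}$ labels, and the memory is $O((4H+1)^{dR}n^\delta)$.*

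*Proof.* Let $Q=\lceil n^{\delta/d}\rceil$, and choose $R$ so that $Q^R>dn^{2a}$ for all $n\ge2$. Put $E_t=Q^{R-t}$.

We build a decision tree of depth $R$. A node at level $t$ records the signs of some forms. For inputs reaching that node, every remaining form satisfies $|\ell(Z)|<E_t$. This holds at the root with no signs recorded. At level $R$ the remaining forms vanish, since they take integer values.

At a node of level $t<R$, choose among the remaining forms a basis $g_1,\dots,g_{d'}$ of their span with maximal absolute determinant. By Cramer's rule, each remaining form is $\ell=\sum_k\lambda_{\ell k}g_k$ with $|\lambda_{\ell k}|\le1$. Compute
$$q_k=\lfloor2d\,g_k(Z)/E_{t+1}\rfloor\in[-2dQ,2dQ].$$
The number $m_\ell=\sum_k\lambda_{\ell k}q_k$ differs from $2d\,\ell(Z)/E_{t+1}$ by less than $d$. If $|m_\ell|>d$, it has the sign of $\ell(Z)$, and we record that sign. Otherwise $|\ell(Z)|<E_{t+1}$.

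Create one child for each possible outcome of this classification. The outcome is determined by the signs of at most $2H$ affine functions of $q$, namely $m_\ell\pm d$. An arrangement of $m$ hyperplanes in $\mathbb R^d$ has at most $(2m+1)^d$ faces, by the recurrence $N(m,d)\le N(m-1,d)+2N(m-1,d-1)$. So each node has at most $(4H+1)^d$ children.

In each of the $R$ rounds, the program looks up the coefficients of the $g_k$ from the current node, computes $q$, and looks up the child from the node and $q$. The tables have $O((4H+1)^{dR}Q^d)$ entries in total. ∎

### C.7 Proof of Theorem 1(b)

Assume $\delta\le1$. Set $n=M$, $d=\max(C,D)+1$, and $\Gamma=(dA)^L=M^{O(1)}$. In each FNN block, all activations are bounded by $\Gamma$, and any sequence of consecutive layers is $\Gamma$-Lipschitz. Choose an integer $G=M^{O(1)}$ so large that $\tau=2d\Gamma/G$ satisfies
$$4L\Gamma\tau\le\frac{\varepsilon}{2CM^{A+1}}.\tag{7}$$

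Split the block into $O(1)$ groups of at most $j=\lceil\delta'\log_2M\rceil$ layers, where $\delta'\in(0,1]$ is a constant chosen below. We evaluate one group on an input $z=Z/G$, with $Z$ an integer vector and $\|z\|\le2\Gamma$.

A *pattern* $\pi$ assigns $0$ or $1$ to each neuron of the group. Let $p_{\pi,i}(z)$ be the pre-activation of neuron $i$ when each ReLU is replaced by multiplication by its entry of $\pi$. This is an affine function of size at most $\Gamma$, and it depends only on the entries of $\pi$ in earlier layers.

Round its coefficients to multiples of $1/G$, obtaining $\tilde p_{\pi,i}$. Then $|\tilde p_{\pi,i}(z)-p_{\pi,i}(z)|\le\tau$, and $G^2\tilde p_{\pi,i}(Z/G)$ is an integer linear form in $(Z,1)$.

There are $H\le Cj2^{Cj}\le4^CM^{2C\delta'}$ such forms. Apply Lemma 5 to them. Its exponent $a$, and hence $R$, can be chosen independently of $\delta'\le1$. Taking $\delta'=\delta/(2CdR)$ makes the memory $O(M^{2\delta})$.

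The label determines, layer by layer, a pattern such that $\pi_i=1$ exactly when $\tilde p_{\pi,i}(z)\ge0$. For this pattern,
$$|\pi_ip_{\pi,i}(z)-(p_{\pi,i}(z))_+|\le\tau.$$
Thus the numbers $\pi_ip_{\pi,i}(z)$ form an evaluation of the group with an error of at most $\tau$ inserted at each layer. For the last layer of the group, the program looks up the coefficients of $\pi_i\tilde p_{\pi,i}$ from the label, evaluates these functions, and rounds down to multiples of $1/G$. This inserts a further error of at most $2\tau$.

Start from $z=2X/G-\mathbf1$, with $X$ as in Lemma 4, so that $\|z-x\|\le\tau$. Evaluate the groups in turn. At every stage the accumulated error is at most $(3L+1)\Gamma\tau\le4L\Gamma\tau\le1$. This also justifies the bound $\|z\|\le2\Gamma$ inductively.

We obtain $MC$ programs of memory $O(M^{2\delta})$, one for each output of each block. By (7), a linear combination of them and a constant is within $\varepsilon/2$ of $f(x)$. Lemma 4 gives a tame formula of cost $O(M^{1+2\delta})$. Apply Proposition 1 with accuracy $\varepsilon/2$, and replace $\delta$ by $\delta/2$. ∎

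## D. Proofs of Theorem 2 and Corollary 1

### D.1 Covering Number

In $\mathcal G_{M,A}$, each layer is $1$-Lipschitz and maps $0$ to a vector of norm at most $1$. Each residual branch is $1/M$-Lipschitz. Since $(1+1/M)^M\le3$, all intermediate signals are $O(M)$.

Changing every parameter by at most $\tau$, within its allowed range, therefore changes each branch by $O(M\tau)$ on these signals. The output changes by $O(M^{A+2}\tau)$. There are $O(M)$ parameters. So for $\varepsilon\le1$, the clipped class contains a sup-norm $\varepsilon$-net $\mathcal N_\varepsilon$ with
$$\log|\mathcal N_\varepsilon|=O(M\log(M/\varepsilon)).\tag{8}$$

### D.2 Proof of Theorem 2

For a clipped function $f$, put $g=f-f^\circ$ and $\ell_f=g(X)^2-2\xi g(X)$. Let $\bar\ell_f$ be the sample mean of $\ell_f$, which $\hat f$ minimizes. Write $\|\cdot\|_2$ for the $L^2(\mathcal P_X)$ norm, and let $\lambda=\min(1/(4\sigma^2),1/(2F^2))$.

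Integrating over $\xi$, and using $e^{-u}\le1-u/2$ on $[0,1]$, gives
$$\mathbb Ee^{-\lambda\ell_f}\le\mathbb Ee^{-\lambda g(X)^2/2}\le e^{-\lambda\|g\|_2^2/4}.$$
By independence and Jensen's inequality,
$$\mathbb E\max_{f\in\mathcal N_{1/N}}\Big(\tfrac14\|f-f^\circ\|_2^2-\bar\ell_f\Big)\le\frac{\log|\mathcal N_{1/N}|}{\lambda N}.$$
Replacing $\hat f$ by a nearest net point changes the expression in parentheses by $O(1/N)$ in expectation. Also, $\mathbb E\bar\ell_{\hat f}\le\|f-f^\circ\|_2^2$ for each fixed $f$ in the clipped class. Clipping does not increase the distance to $f^\circ$, so (8) completes the proof. ∎

### D.3 Proof of Corollary 1

Assume $\delta\le1$ and enlarge $A$ to exceed $\max(3,\gamma)$. Apply Theorem 1(b) with $\varepsilon=M^{-\gamma}$ and $b=M^{-3}$. For large $M$, (1) places the approximant in $\mathcal G_{M',A'}$ with $M'\asymp M^{1+\delta}$. Theorem 2 bounds the risk by
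$$O\big(M^{-2\gamma}+M'\log(M'N)/N\big).$$
Take $M\asymp N^{1/(2\gamma+1)}$. For bounded $L$, use Theorem 1(a), so that $M'\asymp M$, and take $M\asymp(N/\log N)^{1/(2\gamma+1)}$. ∎

## E. Proof of Theorem 3

Put $R=n^{1/D}$ and $\varepsilon_n=n^{-1/2}R^{-s}$. We construct a tame formula of cost $O(n\log^Dn)$ with error $O(\varepsilon_n\sqrt{\log n})$.

**Fourier series.** We first periodize, as in Siegel and Xu (2022). Let $\chi$ be smooth, equal to $1$ on $\Omega$, and compactly supported in $(-2,2)^D$. The Fourier coefficients of $\chi(x)e^{i\omega\cdot x}$ with period $4$ decay faster than any power of $\|\pi k/2-\omega\|$. Integrating against $\mu$ and taking real parts gives
$$f^\circ(x)=\sum_{k\in\mathbb Z^D}a_k\cos2\pi(k\cdot t+\varphi_k),\qquad a_k\ge0,\quad\sum_ka_k(1+\|k\|)^s=O(1),$$
where $t=(x+2\cdot\mathbf1)/4\in[1/4,3/4]^D$.

Choose $J=O(\log n)$ with $2^{-Js}\le\varepsilon_n$. Discarding the terms with $\|k\|\ge2^J$ costs $O(\varepsilon_n)$. Let $f_0$ be the part with $\|k\|\le R$, and let $f_1$ be the rest.

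**Low frequencies.** Let $m=\lceil2^{D+1}\pi R\rceil$, $j=\lfloor mt\rfloor$, and $u=mt-j$. Let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$. Their product formula gives, on $[0,1]$,
$$|\ell_e|\le\binom{r-1}e,\qquad|\ell_e^{(p)}|\le r^p2^r.$$
We have $\|\partial_{t_i}^rf_0\|_\infty=O((2\pi R)^r)$ on $\mathbb R^D$, uniformly in $r$. Interpolating one coordinate at a time shows that
$$\sum_{e\in\{0,\dots,r-1\}^D}f_0\Big(\frac{j+e}m\Big)\prod_i\ell_{e_i}(u_i)\tag{9}$$
differs from $f_0(t)$ by $O(2^{r(D-1)}(2\pi R/m)^r)=O(2^{-r})$. Choose $r=O(\log n)$ to make this $O(\varepsilon_n)$.

At the points $t=(2X+G\mathbf1)/(4G)$, each term of (9) is computed to any fixed polynomial accuracy by a program of memory $O(n)$, up to a constant scaling factor. The program stores the $O(m^D)$ rounded samples of $f_0$. It evaluates $\ell_e$ by its Taylor polynomial of degree $p-1$ at $\lfloor nu_i\rfloor/n$, with rounded coefficients stored in tables. The Taylor error is at most $2^r(r/n)^p$, so a constant $p$ suffices. All the arithmetic has a common denominator of size $n^{O(1)}$.

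As $f_0$ is $O(R)$-Lipschitz, a polynomially large $G$ is enough. Lemma 4 gives a tame formula for $f_0$ with cost $O(nr^D)$ and error $O(\varepsilon_n)$.

**Sampling the high frequencies.** We use random sampling as in Barron (1993), with triangle waves in place of cosines (compare Bresler and Nagaraj, 2020). Let
$$\Lambda(y)=\tfrac{\pi^2}4\big(1-4\,\mathrm{dist}(y,\mathbb Z)\big).$$
It has mean zero and first harmonic $2\cos2\pi y$. If $U$ has density $1+\cos2\pi u$ on $[0,1]$, then $\mathbb E\Lambda(y+U)=\cos2\pi y$.

The coefficients of $f_1$ sum to at most $c_0R^{-s}$ for a constant $c_0$. Draw $n$ independent terms. Each equals $\Lambda(k\cdot t+\varphi_k+U)$ with probability $a_kR^s/c_0$, for $k$ a frequency of $f_1$, and is zero with the remaining probability. Let $\tilde f$ be their sum times $c_0R^{-s}/n$.

Then $\mathbb E\tilde f=f_1$, and both functions are $O(2^J)$-Lipschitz. Hoeffding's inequality on a grid of $n^{O(1)}$ points shows that, with probability at least $2/3$,
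$$\sup_{t\in[0,1]^D}|\tilde f(t)-f_1(t)|=O(\varepsilon_n\sqrt{\log n}).\tag{10}$$

**Sharing the phases.** Partition the sampled frequencies into $2^D$ orthants. In the orthant with signs $e_i$, let $k_{i,l}$ be the $l$-th binary digit of $|k_i|$, and put
$$\theta_k=\sum_{i=1}^D\sum_{l=0}^{J-1}e_ik_{i,l}\,\Phi_l(2^lt_i).$$
Here $\Phi_l$ comes from Lemma 3 with $Q=2^l$, $\gamma=\varepsilon_n2^{-J}/(8D+4)$, and a constant depth $r_0$. If $t\in[0,1]^D$ has no coordinate in $2^{-J}\mathbb Z+(-\gamma,0)$, then $\theta_k\equiv k\cdot t\pmod1$ and $|\theta_k|\le DJ$. On this range, each shifted copy of $\Lambda$ is a sum of $O(J)$ units.

Order the frequencies lexicographically by their digit vectors, from level $J-1$ down to level $0$. Write their contribution to $\tilde f$ as one chain (2), whose nonempty increments are the first $\theta_k$ and the differences of consecutive $\theta_k$, with common terms cancelled.

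Let $N_l$ count the dyadic cubes of side $2^l$ that contain a sampled vector $(|k_1|,\dots,|k_D|)$. Frequencies in one such cube are consecutive and share their digits at level $l$. So at most $N_l$ increments involve $\Phi_l$, and the chain costs
$$O\Big(nJ+\sum_{l<J}N_l2^{l/r_0}\Big).$$
The expected number of samples with $\|k\|>R2^{l/2}$ is $O(n2^{-ls/2})$. The other samples occupy $O(1+n2^{-lD/2})$ cubes. Choose $r_0$ with $1/r_0<\min(s,D)/2$ and $2^{J/r_0}\le n$. The expected total cost is then $O(n\log n)$. By Markov's inequality, some sample has cost of this order and also satisfies (10).

Take the median of the resulting formula at $t+j\gamma\mathbf1$, for $j=0,\dots,2D$. These points lie in $[0,1]^D$, and each coordinate is in the excluded set for at most one $j$. The shifts change $\tilde f$ by $O(\varepsilon_n)$. Hence the median is within $O(\varepsilon_n)$ of $\tilde f$ throughout $[1/4,3/4]^D$.

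**Rates.** For large $M$, take $n\asymp M/\log^DM$ with a sufficiently small constant. Proposition 1 and (1) give the approximation bound. For bounded $M$, use the zero function. Theorem 2 gives the risk bound. ∎

## F. Proof of Theorem 4

We encode the target by finite differences. This idea goes back to Kolmogorov and Tikhomirov (1959), and Nagler (2026) uses it for FNNs. Here the code must be decoded by boundedly many instructions.

Let $r=\lceil\beta\rceil$ and $\phi(t)=f^\circ(2t-\mathbf1)$. For a large integer $n$, put
$$q(j)=\lfloor n^\beta\phi(j/n)\rfloor,\qquad j\in\{0,\dots,n\}^D.$$

**Computing $q$ with memory $O(n^D/\log n)$.** Let $\Delta$ be the forward difference in the first index. The $(r-1)$-st difference of $\phi$ with step $1/n$ is $n^{-(r-1)}$ times an average of $\partial_1^{r-1}\phi$. Its $r$-th difference is therefore $O(n^{-\beta})$. Hence $|\Delta^rq|\le A_0$ for a constant integer $A_0\ge1$.

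Cut each grid line in the first direction into runs of length
$$k=\Big\lceil\frac{\log n}{2\log(2A_0+1)}\Big\rceil.$$
Where necessary, continue the line past its end with vanishing $r$-th differences. For a run starting at $j$, write
$$q(j_1+i,j_2,\dots,j_D)=\sum_{l<r}\binom il\Delta^lq(j)+\rho(i),\qquad0\le i<k.\tag{11}$$
The integer sequence $\rho$ vanishes for $i<r$ and has the same $r$-th differences as $q$. So at most $(2A_0+1)^k=O(\sqrt n)$ different sequences $\rho$ occur.

Store these sequences in a table with $O(k\sqrt n)$ entries. For each of the $O(n^D/\log n)$ runs, store the $r$ integers $\Delta^lq(j)$ and the index of its sequence. All entries have size $n^{O(1)}$. One division identifies the run and the offset $i$, and (11) is then evaluated by $O(1)$ instructions.

**Interpolation.** Set $P=n^r$ and $G=nP$. For $X\in\{0,\dots,G\}^D$, put
$$j_i=\min(\lfloor X_i/P\rfloor,\,n-r+1),\qquad u_i=X_i/P-j_i\in[0,r].$$
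The minimum is a lookup in a table of size $n+1$. With the Lagrange polynomials $\ell_e$ for the nodes $0,\dots,r-1$, define
$$I(X)=\sum_{e\in\{0,\dots,r-1\}^D}q(j+e)\prod_i\ell_{e_i}(u_i).$$
The interpolation weights are bounded and reproduce polynomials of degree less than $r$. Taylor's theorem gives $|n^{-\beta}I(X)-\phi(X/G)|=O(n^{-\beta})$. If $\|X-G(x+\mathbf1)/2\|\le1$, then also
$$|\phi(X/G)-f^\circ(x)|=O(G^{-\min(\beta,1)})=O(n^{-\beta}).$$

The quantity $((r-1)!\,P^{r-1})^DI(X)$ is a polynomial of bounded degree, with integer coefficients of size $n^{O(1)}$, in $X$, $j$, and boundedly many values of $q$. As $D\ge2$, a program of memory $O(n^D/\log n)$ computes it. Lemma 4 with $\delta=1$ gives a tame formula of cost $O(n^D/\log n)$ and error $O(n^{-\beta})$.

**Rates.** For large $M$, take $n\asymp(M\log M)^{1/D}$ with a constant small enough that the cost is at most $(M-1)/D$. Proposition 1, with accuracy $n^{-\beta}$ and weight bound $b_M^{L'}$, together with (1), proves the approximation bound. For bounded $M$, use the zero function.

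By Theorem 2, the risk is
$$O\big((M\log M)^{-2\beta/D}+M\log(MN)/N\big).$$
For $M\asymp N^{D/(2\beta+D)}/\log N$, both terms are $O(N^{-2\beta/(2\beta+D)})$. ∎

## G. Proof of Theorem 5

**(a)** If $K'=1$, then $f$ is a sum of univariate functions of the coordinates.

Suppose instead that $C'=1$ and $b\le1$. Positions $2,\dots,D$ never depend on $x_1$. At position $1$, each residual branch is $1$-Lipschitz in the current value at that position, so each block is nondecreasing in that value. Thus $f$ is monotone in $x_1$, in a direction fixed by the sign of one final weight.

In both cases, let $g=\mathrm{clip}[f]$ and fix $x_3,\dots,x_D$. The differences
$$g(p,q)-g(-p,q)\qquad\text{and}\qquad g(p,-q)-g(-p,-q)$$
cannot have strictly opposite signs. For $p,q\in[1/2,1]$, the corresponding differences of $ax_1x_2$ are at least $a/2$ and at most $-a/2$. So the error is at least $a/4$ at one of the four points $(\pm p,\pm q)$. Integration shows that the squared $L^2(\mathcal P_X)$ error is at least $a^2/256$.

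**(b)** Place disjoint smooth bumps, of height proportional to $n^{-\beta}$, on a grid of $n^D$ cells. Choose their coefficients from a Varshamov–Gilbert code. For large $n$, this gives at least $\exp(c_1n^D)$ members of $\mathcal C^\beta(F)$ with pairwise $L^2$ distances at least $c_2n^{-\beta}$.

Suppose that each of them is within $\varepsilon=c_2n^{-\beta}/5$ of the clipped class. Then each is within $2\varepsilon$ of a point of $\mathcal N_\varepsilon$, and these points are distinct. By (8), $n^D=O(M\log(Mn))$. This fails for $n=\lceil c_3(M\log M)^{1/D}\rceil$ when the constant $c_3$ is large enough. The worst-case error therefore exceeds $c_2n^{-\beta}/5$ for this $n$. ∎
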